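# A Distributed Observer for a Continuous-Time Linear System with a Wiretapped Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed observer is described for a jointly observable, input-free, continuous-time linear system whose agents share no secret and whose transmissions are all heard by a passive eavesdropper. Each agent must estimate a prescribed linear function of the state. The eavesdropper may have sensors of her own and may collude with agents; the outputs available to her are assumed known to the designer. An invariant subspace $\mathcal H$ is computed from the relevant unobservable spaces. It is shown that every observer, linear or not, which converges faster than any mode of the system decays reveals the initial state modulo $\mathcal H$. It is then shown that essentially nothing else need be revealed. If the agents have a common clock, the network is always strongly connected and has a dwell time, and the initial state has a density, then any convergence rate can be attained while the eavesdropper's further advantage in estimating bounded functions of the initial state is arbitrarily small. So when all agents estimate the whole state, the transmissions either must reveal all of it or can be made almost useless to her. The design tolerates small noise. For whole-state estimation, the largest dimension which a linear observer can conceal is also determined.

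## I. Introduction

Distributed observers have been studied intensively over the last decade. Each of $m>1$ agents senses one output $y_i=C_ix$ of a jointly observable system $\dot x=Ax$ and must reconstruct $x$ with the help of its neighbors. Fixed networks are treated in [2]–[4]. In [1], Wang, Liu and Morse use the invariance of the agents' unobservable spaces to obtain a simple observer with any prescribed rate on networks which switch but stay strongly connected. Weaker connectivity is treated in [5], [6].

The agents in these designs broadcast their estimator states, so a listener obtains $x$ without owning a sensor. The usual remedies in control suppose that the listener misses a message [7], give up accuracy [8], or suppose that her computing power is limited [9].

The aim of this paper is to determine what can be concealed without these remedies and without keys. The answer is a subspace $\mathcal H$, computed by a recursion of the kind used in geometric control [10].

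- Every sufficiently fast observer reveals $x(0)$ modulo $\mathcal H$ (Theorem 1).
- On the networks of [1], with a common clock and a density for $x(0)$, a finite handshake followed by the observer of [1] gives the eavesdropper an arbitrarily small further advantage (Theorem 2). This survives small noise, and any bounded noise if all modes are exponentially unstable and the handshake is postponed (Theorem 3).
- There are systems whose whole state can be concealed in this sense, although every sufficiently fast linear observer reveals all of it (Theorem 4 and Example 2).

The closest earlier work is in information theory. Secret keys are extracted from correlated observations by public discussion in [11], [12], and [13] characterizes, up to a boundary case, the functions which all terminals can compute in secret. For a wiretapper with observations of her own, [14] studies the leakage incurred when all terminals learn all data, and [15] studies when the key rate is positive. These results concern long sequences of independent samples from finite alphabets. Here there is only one sample, the real vector $x(0)$, and the agents must learn their functions of it to unlimited precision.

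Several tools are borrowed. Lemma 1 is the cut-and-paste argument of private computation [16]. Publishing a measurement plus a random codeword is the code-offset method [17], and discarding the positions on which the parties disagree is akin to advantage distillation [11]. The measure of secrecy is a form of entropic security, and the second-moment proof of Lemma 4 follows the pattern of [18], [19]. What is new is the subspace $\mathcal H$, the observer which attains it, and the comparison with linear observers.

### A. Cuts and Invariant Subspaces

Let $\mathbf m=\{1,\dots,m\}$. Let $\mathcal V_1,\dots,\mathcal V_m$ be $A$-invariant subspaces of $\mathbb R^n$ with zero intersection, and let $\mathcal D_i\subset\mathcal V_i$ be $A$-invariant too. A *cut* is a nonempty proper subset $S$ of $\mathbf m$, with complement $\bar S$. Write $\mathcal V_S=\bigcap_{i\in S}\mathcal V_i$ and $\mathcal D_S=\bigcap_{i\in S}\mathcal D_i$.

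A cut *splits* a subspace $\mathcal U$ if $\mathcal U\subset\mathcal V_S+\mathcal V_{\bar S}$. Call $\mathcal U$ *concealable* if $\mathcal U\subset\mathcal D_S+\mathcal D_{\bar S}$ for every cut which splits it. Given an $A$-invariant subspace $\mathcal V_0$, define

$$\mathcal H_0=\mathcal V_0,\qquad \mathcal H_{j+1}=\mathcal H_j\cap\bigcap_{S\text{ splits }\mathcal H_j}(\mathcal D_S+\mathcal D_{\bar S}),\qquad \mathcal H=\mathcal H_n. \tag{1}$$

The sequence decreases, so it is stationary from step $n$ on. Hence $\mathcal H$ is concealable and $A$-invariant. A cut which splits $\mathcal H_j$ splits all of its subspaces, so by induction every concealable subspace of $\mathcal V_0$ lies in every $\mathcal H_j$. Thus $\mathcal H$ is the largest concealable subspace of $\mathcal V_0$.

Let $Q_i$ have full row rank and kernel $\mathcal V_i$, and let $\bar A_i$ solve $Q_iA=\bar A_iQ_i$. Put $Q=\operatorname{column}\{Q_1,\dots,Q_m\}$, and let $\Pi$ be the orthogonal projection on $(\operatorname{im}Q)^\perp$. For $b\in\mathbb R^m$ put

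$$\Theta(b)=\Pi\,\operatorname{column}\{b_1Q_1,\dots,b_mQ_m\}.$$

This matrix is linear in $b$, and it vanishes when $b$ is the vector $\mathbf 1$ of ones. Let $\mathbf 1_S$ be the indicator vector of a cut. Then $\Theta(\mathbf 1_S)u=0$ exactly when some $v\in\mathcal V_{\bar S}$ satisfies $u-v\in\mathcal V_S$. Therefore

$$\ker\Theta(\mathbf 1_S)=\mathcal V_S+\mathcal V_{\bar S}. \tag{2}$$

## II. Problem

Agent $i$ senses $y_i$, where

$$\dot x=Ax,\qquad y_i=C_ix,\qquad i\in\mathbf m,\quad x\in\mathbb R^n, \tag{3}$$

and must produce an estimate $s_i$ of $G_ix$. The standard problem is the case $G_i=I$. An agent with $G_i=0$ only senses and relays. Let $\mathcal V_i$ be the unobservable space of $(C_i,A)$, and let $\mathcal D_i$ be that of $(\operatorname{column}\{C_i,G_i\},A)$. Joint observability, $\bigcap_i\mathcal V_i=0$, is assumed throughout.

At time $t$ agent $i$ hears the agents in a set $\mathcal N_i(t)$, which includes $i$. These sets define a directed neighbor graph $\mathbb N(t)$, whose evolution does not depend on $x(0)$.

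Agent $i$ holds *private data* $r_i$ from a set $\mathcal R_i$, such as its initial state and its coin tosses. Let $z_i$ be everything it ever transmits, and call $z=(z_1,\dots,z_m)$ the *transcript*. For a given evolution of the graph, an *observer* is any family of maps between entire signals,

$$z_i=\Phi_i(r_i,y_i,z),\qquad s_i=\Psi_i(r_i,y_i,z),\qquad i\in\mathbf m, \tag{4}$$

such that the first equations have exactly one solution $z$ for each *run* $(x(0),r)\in\mathbb R^n\times\mathcal R_1\times\dots\times\mathcal R_m$. No linearity, continuity or finite dimension is required. That $r$ ranges over a product set expresses the absence of shared secrets.

The observer has *rate* $\lambda>0$ if $s_i-G_ix=O(e^{-\lambda t})$ for every $i$ in every run. The negative results assume that

$$\lambda+\operatorname{Re}a>0\quad\text{for every eigenvalue }a\text{ of }A. \tag{5}$$

This holds for all $\lambda>0$ if $A$ has no eigenvalue in the open left half plane. Under (5), a signal $G_ie^{At}u$ which is $O(e^{-\lambda t})$ is identically zero.

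The eavesdropper knows the system, the observer and the graph. She hears $z$ and senses $y_0=C_0x$, where $C_0$ may be zero. She may collude with a set $\mathbf c$ of agents. These agents follow the algorithm, but she knows their private data, and their outputs are included in $y_0$. Her *view* is $\mathcal E=(z,y_0,(r_j)_{j\in\mathbf c})$. Let $\mathcal V_0$ be the unobservable space of $(C_0,A)$, define $\mathcal H$ by (1), and write $[x]$ for the coset $x(0)+\mathcal H$.

To measure what she learns beyond $[x]$, let $x(0)$ be random and independent of $r$. Define her *advantage* by

$$\alpha=\sup_f\ \mathbb E\,\Big|\,\mathbb E\big[f(x(0))\,\big|\,\mathcal E,[x]\big]-\mathbb E\big[f(x(0))\,\big|\,[x]\big]\Big|, \tag{6}$$

where the supremum is over all measurable $f:\mathbb R^n\to[-1,1]$. For any yes-or-no question about the trajectory, however fine, her probability of answering correctly exceeds that attainable from $[x]$ alone by at most $\alpha/2$.

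The problem is to attain a prescribed rate with $\alpha$ arbitrarily small, and to show that $[x]$ itself cannot be protected.

## III. The Observer

For the construction, suppose that $\mathbb N(t)$ is strongly connected for all $t$ and that its switching times are at least $\tau_D>0$ apart. Suppose also that the agents have a common clock and know $A$, $\mathcal H$ and all the $Q_i$.

To *publish* a labeled vector, the agents holding it rebroadcast it at $m-1$ agreed instants. By strong connectivity, each instant adds a new holder until all agents have it. Publishing can thus be completed in any interval of positive length.

The design parameters are an integer $N\ge1$ and a time $T\ge1$. One may take $T=1$ except in Theorem 3(b). Put

$$k=(n+2)N,\qquad q=2^{m+1}k,\qquad \mathcal K=\{b\in\mathbb R^m:\Theta(b)\mathcal H=0\}.$$

Let $\kappa>0$ be the least operator norm of $\Theta(\delta)|_{\mathcal H}$ over $\delta\in\{-1,0,1\}^m\setminus\mathcal K$, with $\kappa=1$ if this set is empty. Put $\gamma=\frac12\kappa\,2^N3^{-mq}$. Call $w_1,\dots,w_q\in\mathcal H$ *separated* if

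$$\Big\|\sum_{l=1}^q\Theta(\delta_l)w_l\Big\|\ge\gamma \tag{7}$$

whenever $\delta_1,\dots,\delta_q\in\{-1,0,1\}^m$ are not all in $\mathcal K$.

The handshake has three steps and is finished by time $T+1$.

1. Agent 1 draws independent, centered Gaussian vectors $w_1,\dots,w_q$ in $\mathcal H$, each with covariance $4^NI$ on $\mathcal H$. It repeats the draw until they are separated, and then publishes them.

2. Agent $i$ computes $Q_ix(T)$ from $y_i$ on $[T-1,T]$ by inverting its observability Gramian, and multiplies by $e^{-\bar A_iT}$ to get $Q_ix(0)$. It tosses independent fair bits $b_{i1},\dots,b_{iq}\in\{0,1\}$ and publishes
$$p_i=Q_i\Big(x(0)+\sum_{l=1}^q b_{il}w_l\Big). \tag{8}$$

3. With $p=\operatorname{column}\{p_1,\dots,p_m\}$, agent $i$ finds $\hat b_1,\dots,\hat b_q\in\{0,1\}^m$ minimizing $\|\Pi p-\sum_l\Theta(\hat b_l)w_l\|$. It then forms its *mask*
$$h_i=\sum_{l\in\mathcal I}b_{il}w_l,\qquad \mathcal I=\{l:\hat b_l\in\mathcal K\}.$$

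From time $T+1$ on, agent $i$ runs the estimator of [1] on the masked output $\tilde y_i=y_i+C_ie^{At}h_i$:

$$\dot x_i=(A+K_iC_i)x_i-K_i\tilde y_i-gP_i\Big(x_i-\frac1{|\mathcal N_i(t)|}\sum_{j\in\mathcal N_i(t)}x_j\Big). \tag{9}$$

Here $P_i$ is the orthogonal projection on $\mathcal V_i$. The initial states are arbitrary constants, which the eavesdropper may know. Agent $i$ transmits $x_i$ and keeps to itself the estimate

$$s_i=G_i(x_i-e^{At}h_i). \tag{10}$$

The gains do not depend on $N$. They are supplied by the following result.

**Proposition 1** ([1], Theorem 1 and its proof). *For any jointly observable system and any $\lambda,\tau_D>0$, there are matrices $K_i$ and numbers $g,c$ with the following property. Let the graph be always strongly connected with dwell time $\tau_D$, and let $\tilde y_i=C_i\tilde x$ with $\dot{\tilde x}=A\tilde x$. Then the errors $x_i-\tilde x$ of (9) satisfy a homogeneous linear equation whose transition matrix from $\tau$ to $t\ge\tau$ has norm at most $ce^{-\lambda(t-\tau)}$.*

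Write $b_l=(b_{1l},\dots,b_{ml})$. Step 3 retains those $l$ for which $b_l$ leaves the masked outputs consistent with a single trajectory. If all agents toss the same bit at position $l$, its value cannot be read from the transcript, since changing it has the same effect as moving $x(0)$ by $w_l$. These statements are made precise next.

## IV. Analysis

### A. What every observer reveals

**Theorem 1.** *Consider any observer (4), on any network, whose rate satisfies (5). If two runs have the same transcript and the same $y_0$, then their initial states differ by an element of $\mathcal H$. Thus the eavesdropper's view determines $[x]$.*

One lemma is needed.

**Lemma 1.** *For such an observer, let two runs $(x(0),r)$ and $(x(0)+u,\tilde r)$ have the same transcript $z$. If $u\in\mathcal V_S+\mathcal V_{\bar S}$ for a cut $S$, then $u\in\mathcal D_S+\mathcal D_{\bar S}$.*

**Proof.** Write $u=u_S+u_{\bar S}$ with $u_S\in\mathcal V_S$ and $u_{\bar S}\in\mathcal V_{\bar S}$. Form a third run with initial state $x(0)+u_S$, private data $r_i$ for $i\in S$, and private data $\tilde r_i$ for $i\in\bar S$.

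Each agent in $S$ has the same private data and output as in the first run. Each agent in $\bar S$ has the same private data and output as in the second. So $z$ solves (4) for the third run, and by uniqueness it is that run's transcript.

An agent $i\in S$ therefore produces the same estimate in the first and third runs. Hence $G_ie^{At}u_S=O(e^{-\lambda t})$, and by (5) this signal is zero. Thus $u_S\in\mathcal D_S$. Comparing the second and third runs gives $u_{\bar S}\in\mathcal D_{\bar S}$. ∎

**Proof of Theorem 1.** The difference $u$ of the initial states lies in $\mathcal V_0=\mathcal H_0$. If $u\in\mathcal H_j$, then Lemma 1 applies to every cut which splits $\mathcal H_j$, so $u\in\mathcal H_{j+1}$. Hence $u\in\mathcal H$. ∎

**Example 1.** Let $x=(\xi_1,\xi_2,\xi_3)$ with $A$ diagonal and $C_0=0$. Agent 1 senses all of $x$, agent 2 senses $\xi_1$ and must estimate $\xi_2$, and agent 3 senses nothing. If agent 3 has nothing to estimate, then $\mathcal H=\mathbb R^3$. If it must estimate $\xi_1$, then $\mathcal H_1=\{\xi_1=0\}$ and $\mathcal H=\mathcal H_2=\{\xi_1=\xi_2=0\}$. Serving agent 3 exposes the only quantity that agents 1 and 2 have in common, and $\xi_2$ is then lost as well.

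### B. What the observer conceals

**Theorem 2.** *Let (3) be jointly observable, let the assumptions of Section III hold, and let $\lambda>0$. For every $N$, the observer (8)–(10) has rate $\lambda$.*

*If $x(0)$ has a density, then $\alpha\to0$ as $N\to\infty$. If the density is at most $B$ and vanishes for $\|x\|>R$, then*

$$\alpha\le c\,N^{n/2}2^{-N}, \tag{11}$$

*where $c$ depends only on $n$, $B$ and $R$.*

The proof uses three lemmas.

**Lemma 2.** *Each draw in step 1 is separated with probability at least $1/2$.*

**Proof.** Fix $\delta_1,\dots,\delta_q$ with some $\delta_j\notin\mathcal K$. There is a unit vector $e$ for which $e'\Theta(\delta_j)w_j$ has standard deviation at least $\kappa2^N$. By independence, $e'\sum_l\Theta(\delta_l)w_l$ is Gaussian with at least this standard deviation. So (7) fails with probability at most $\gamma/(\kappa2^N)=\frac12 3^{-mq}$. There are at most $3^{mq}$ choices of the $\delta_l$. ∎

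**Lemma 3.** *Every agent obtains $\mathcal I=\{l:b_l\in\mathcal K\}$, even if $\Pi p$ is perturbed by a vector of norm less than $\gamma/2$. Moreover there is an $h\in\mathbb R^n$ with $h-h_i\in\mathcal D_i$ for all $i$.*

**Proof.** Since $\Pi Q=0$, (8) gives $\Pi p=\sum_l\Theta(b_l)w_l$. The true bits leave a residual smaller than $\gamma/2$ in step 3, so any minimizer does too. Thus $\|\sum_l\Theta(\hat b_l-b_l)w_l\|<\gamma$. By (7), $\hat b_l-b_l\in\mathcal K$ for every $l$. Since $\mathcal K$ is a subspace, the first claim follows.

For the second claim it is enough to find, for each $l\in\mathcal I$, a vector $v_l$ with $v_l-b_{il}w_l\in\mathcal D_i$ for all $i$, and to put $h=\sum_{l\in\mathcal I}v_l$. If $b_l=0$ take $v_l=0$, and if $b_l=\mathbf 1$ take $v_l=w_l$.

Otherwise $b_l=\mathbf 1_S$ for a cut $S$, which splits $\mathcal H$ by (2). Since $\mathcal H$ is concealable, $w_l=u_S+u_{\bar S}$ with $u_S\in\mathcal D_S$ and $u_{\bar S}\in\mathcal D_{\bar S}$. Take $v_l=u_{\bar S}$. Then $v_l-b_{il}w_l$ is $-u_S$ for $i\in S$ and $u_{\bar S}$ for $i\in\bar S$. ∎

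**Lemma 4.** *Let $1\le d\le n$, and let $w_1,\dots,w_k$ be independent centered Gaussian vectors in $\mathbb R^d$ with covariance $4^NI$. For given $w_l$, let $\nu$ be the law of $\sum_l\beta_lw_l$, where the $\beta_l$ are independent fair bits. Suppose that $|\psi|\le2B$, that $\psi$ vanishes outside the ball of radius $R$, and that $\int\psi=0$. Then*

$$\mathbb E\|\psi*\nu\|_1\le cN^{n/2}2^{-N},$$

*where $c$ depends only on $n$, $B$ and $R$.*

**Proof.** Let hats denote Fourier transforms, and let $c$ change from line to line. Since $|\hat\nu(\xi)|^2=\prod_l\frac12(1+\cos\xi'w_l)$,

$$\mathbb E|\hat\nu(\xi)|^2=\Big(\frac{1+\theta}2\Big)^k\le2^{-k}+\theta,\qquad\theta=e^{-4^N\|\xi\|^2/2}.$$

The inequality follows from convexity in $\theta\in[0,1]$. Because $\int\psi=0$, one has $|\hat\psi(\xi)|\le R\|\xi\|\,\|\psi\|_1$. Plancherel's theorem and $k\ge(d+2)N$ give

$$\mathbb E\|\psi*\nu\|_2^2\le2^{-k}\|\psi\|_2^2+c\int\|\xi\|^2e^{-4^N\|\xi\|^2/2}\,d\xi\le c\,2^{-(d+2)N}.$$

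The function $\psi*\nu$ vanishes outside a ball of radius $R+\sum_l\|w_l\|$. By Minkowski's inequality, the expected volume of this ball is at most $c(k2^N)^d$. Applying the Cauchy–Schwarz inequality first on the ball and then to the expectation gives

$$\big(\mathbb E\|\psi*\nu\|_1\big)^2\le c\,(k2^N)^d\,2^{-(d+2)N}=c\,k^d4^{-N}.$$

Since $k=(n+2)N$, the claim follows. ∎

**Proof of Theorem 2.** Take $h$ from Lemma 3 and put $\tilde x=x+e^{At}h$. Since $h-h_i\in\mathcal D_i$, both $C_ie^{At}(h-h_i)$ and $G_ie^{At}(h-h_i)$ vanish. Therefore

$$\tilde y_i=C_i\tilde x,\qquad s_i-G_ix=G_i(x_i-\tilde x), \tag{12}$$

and Proposition 1 gives the rate.

It remains to bound $\alpha$. If $\mathcal H=0$ then $\alpha=0$, so suppose $\mathcal H\ne0$. Note that $\mathcal H\subset\mathcal V_0\subset\mathcal V_j$ for $j\in\mathbf c$. In particular $\mathbf c\ne\mathbf m$.

*Step 1: the hidden bits.* Call $l$ *unanimous* if the bits $b_{il}$, $i\notin\mathbf c$, have a common value $\beta_l$. In that case $b_l-\beta_l\mathbf 1$ is supported on $\mathbf c$, so $b_l\in\mathcal K$ and $l\in\mathcal I$. The number $X$ of unanimous indices is binomial with mean at least $2^{1-m}q=4k$. Hence

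$$\Pr\{X<k\}\le e^k\,\mathbb Ee^{-X}\le e^{k-4k(1-1/e)}\le e^{-k}.$$

Let $U$ consist of the first $k$ unanimous indices, with $U$ empty if $X<k$. Put $u=\sum_{l\in U}\beta_lw_l$. Let $\Gamma$ consist of the $w_l$, the set $U$, and all bits except those $b_{il}$ with $i\notin\mathbf c$ and $l\in U$. Given $\Gamma$, the $\beta_l$ with $l\in U$ are independent fair bits, independent of $x(0)$, and the law of $x(0)$ is unchanged. The set $\mathcal I$ is determined by $\Gamma$.

*Step 2: the view is a function of $\Gamma$ and $x(0)+u$.* For every $i$,

$$p_i=Q_i\Big(x(0)+u+\sum_{l\notin U}b_{il}w_l\Big),\qquad \tilde y_i=C_ie^{At}\Big(x(0)+u+\sum_{l\in\mathcal I\setminus U}b_{il}w_l\Big). \tag{13}$$

For $i\notin\mathbf c$ this follows from unanimity, and for $i\in\mathbf c$ it follows from $\mathcal H\subset\mathcal V_i$. The signals $x_i$ are determined by the $\tilde y_j$. Since $u\in\mathcal H\subset\mathcal V_0$, the vector $x(0)+u$ also determines $y_0$ and $[x]$. So $(\mathcal E,[x])$ is a function of $(\Gamma,x(0)+u)$.

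*Step 3: reduction to a convolution.* Let $\rho$ be the density of $x(0)$. Fix $f$, let $\bar f$ be its conditional mean given $[x]$, and put $\psi=(f-\bar f)\rho$. Then $|\psi|\le2\rho$, and $\psi$ has integral zero over almost every coset of $\mathcal H$.

Let $\nu$ be the law of $u$ given $\Gamma$. Given $\Gamma$, the vector $x(0)+u$ has density $\rho*\nu$, and the conditional mean of $(f-\bar f)(x(0))$ given this vector is $(\psi*\nu)/(\rho*\nu)$. By Step 2 and Jensen's inequality, the expectation in (6) is at most $\mathbb E\|\psi*\nu\|_1$.

The event $X<k$ contributes at most $2e^{-k}$ to this quantity. The set $U$ is independent of the $w_l$. By Lemma 2, conditioning the $w_l$ on being separated at most doubles the expectation of a nonnegative variable. Therefore

$$\alpha\le2e^{-k}+2\sup_f\mathbb E\|\psi*\nu\|_1, \tag{14}$$

where $\nu$ is now built from $k$ independent Gaussian vectors in $\mathcal H$, as in Lemma 4.

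*Step 4: the estimate.* Suppose that $\rho\le B$ and that $\rho$ vanishes for $\|x\|>R$. Convolution with $\nu$ acts separately on each coset $v+\mathcal H$, $v\in\mathcal H^\perp$. Apply Lemma 4 on each coset and integrate over $\|v\|\le R$. Together with (14), this gives (11).

For a general density and $\epsilon>0$, write $\rho=\rho_1+\rho_2$ with both parts nonnegative, $\rho_1$ bounded with bounded support, and $\int\rho_2\le\epsilon$. Let $\bar f_1$ be the $\rho_1$-weighted mean of $f$ on each coset, taken as zero where $\rho_1$ has no mass. Put $\psi_1=(f-\bar f_1)\rho_1$. Then

$$\psi-\psi_1=(f-\bar f)\rho_2+(\bar f_1-\bar f)\rho_1.$$

On almost every coset the left side has integral zero and the last term has constant sign. So the last term has no larger $L^1$ norm than the term before it, and $\|\psi-\psi_1\|_1\le4\epsilon$. Applying the bounded case to $\psi_1$ gives $\limsup_{N\to\infty}\alpha\le8\epsilon$. ∎

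For the standard problem the answer is all or nothing.

**Corollary 1.** *Suppose every agent must estimate the whole state.*

*(a) If $\mathcal V_0\subset\mathcal V_S+\mathcal V_{\bar S}$ for some cut $S$, then for every observer whose rate satisfies (5), the eavesdropper's view determines $x(0)$.*

*(b) Otherwise, under the assumptions of Theorem 2, her advantage over someone who knows only $y_0$ tends to zero as $N\to\infty$.*

**Proof.** Here all $\mathcal D_i$ are zero. So (1) gives $\mathcal H=0$ in case (a) and $\mathcal H=\mathcal V_0$ in case (b). Knowing $y_0$ is the same as knowing $x(0)+\mathcal V_0$. ∎

The designer need not know which agents collude.

**Corollary 2.** *For any finite list of eavesdroppers $(C_0,\mathbf c)$, one observer satisfies the conclusions of Theorem 2 against each of them, each with her own $\mathcal H$.*

**Proof.** Draw $q$ vectors from each of the spaces $\mathcal H$, and test each index $l$ against the space $\mathcal K$ belonging to its own $\mathcal H$. Define $\gamma$ using the smallest $\kappa$ and the total number of vectors. Lemmas 2 and 3 hold with the same proofs. For a given eavesdropper, choose $U$ among her own indices and put all other bits in $\Gamma$. Then (13) and the rest of the proof are unchanged. ∎

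Theorem 2 also has a mean-square reading. Let $x(0)$ be bounded, and let $\Sigma$ be the error covariance of the best estimate of $x(0)$ from $[x]$. Applying (6) to scaled coordinates shows that the corresponding covariance given $(\mathcal E,[x])$ tends to $\Sigma$. Both have range in $\mathcal H$, on which $\Sigma$ is positive definite. So for any $\epsilon>0$ and all large $N$, the eavesdropper's error covariance for $x(t)$ is at least $(1-\epsilon)e^{At}\Sigma e^{A't}$ for all $t$.

Statistical independence of $z$ and $x(0)$ cannot be asked for. If all $G_j=I$ and some $\mathcal V_i\ne0$, Lemma 1 with $S=\{i\}$ shows that the initial states consistent with a transcript meet each coset of $\mathcal V_i$ at most once. Theorem 2 says that this thin set is so placed that no function chosen in advance detects it.

### C. Operation in the presence of noise

Now let $\dot x=Ax+\omega$ and $y_i=C_ix+v_i$. The noises are measurable, bounded in norm by $\eta$, and jointly independent of $(x(0),r)$.

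**Theorem 3.** *Under the assumptions of Theorem 2 there is a constant $c$, independent of $N$ and $\eta$, with the following property. Suppose that either*

*(a) $T=1$ and $\eta\le e^{-cN}$, or*

*(b) all eigenvalues of $A$ have positive real parts and $T\ge c\,(N+\log(1+\eta))$.*

*Then $\limsup_{t\to\infty}\|s_i-G_ix\|\le c\eta$ for all $i$. The conclusions of Theorem 2 about $\alpha$ remain true, even if the eavesdropper knows the noises.*

**Proof.** Agent $i$ computes $Q_ix(T)$ with an error which depends only on the noises and is at most $c_1\eta$, with $c_1$ independent of $T$. In place of $Q_ix(0)$ it therefore obtains $Q_i(x(0)+\zeta)+\epsilon_i$, where

$$\zeta=\int_0^Te^{-As}\omega(s)\,ds,\qquad\|\epsilon_i\|\le c_1\eta\,\|e^{-\bar A_iT}\|.$$

Since $\Pi Q\zeta=0$, only the $\epsilon_i$ perturb $\Pi p$. Because $q$ is proportional to $N$, one has $\gamma\ge e^{-c_2N}$. In case (b), $\|e^{-\bar A_iT}\|$ decays exponentially in $T$. So for large $c$ the perturbation is less than $\gamma/2$ in both cases, and Lemma 3 applies.

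Now $\tilde x=x+e^{At}h$ satisfies $\dot{\tilde x}=A\tilde x+\omega$, and $\tilde y_i=C_i\tilde x+v_i$. The error equation of Proposition 1 thus acquires a forcing term of order $\eta$. The second identity in (12) gives the error bound.

Finally, adjoin the noises to $\Gamma$. The right sides of (13), and $y_0$, change only by functions of $\Gamma$. The rest of the proof of Theorem 2 is unchanged. ∎

For a fixed system and a bounded density of bounded support, advantage $\epsilon$ therefore costs $O(\log(1/\epsilon))$ coin tosses per agent. It tolerates noise as large as a fixed power of $\epsilon$, and in case (b) any fixed noise level after a wait of $O(\log(1/\epsilon))$. What is concealed is the initial state and hence the free response. The disturbance $\omega$ is not concealed.

### D. What linear observers can conceal

The handshake is nonlinear, and it is natural to ask whether it can be avoided. In this subsection all $G_i=I$ and $C_0=0$.

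Call an observer *linear* if its private data and signals range over vector spaces and the maps (4) are linear. This allows any order, time-varying gains and additive private masks. Its *silent space* $\mathcal L$ is the set of $x(0)$ for which some $r$ gives $z=0$. The initial states consistent with any transcript form exactly one coset of $\mathcal L$. Call the observer *time-invariant* if the graph is fixed and each agent is a finite-dimensional system with constant coefficients and initial state $r_i$.

Define

$$\mu=\min_{\mathcal P}\frac{\sum_{S\in\mathcal P}\operatorname{codim}\mathcal V_S-n}{|\mathcal P|-1}, \tag{15}$$

where the minimum is over partitions of $\mathbf m$ with at least two blocks. For an eigenvalue $a$ with complex eigenspace $\mathcal X_a$, let $\mu_a$ be the same quantity for the subspaces $\mathcal V_i\cap\mathcal X_a$ of $\mathcal X_a$. Here the $\mathcal V_i$ are complexified and $n$ is replaced by $\dim\mathcal X_a$.

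**Theorem 4.** *Let the network be as in Section III, and consider whole-state observers whose rate satisfies (5).*

*(a) The largest silent space of a linear observer has dimension $\lfloor\mu\rfloor$.*

*(b) A time-invariant linear observer with a nonzero silent space exists if and only if $\mu_a\ge1$ for some eigenvalue $a$. If $A$ is diagonalizable over $\mathbb C$, the largest dimension is $\sum_a\lfloor\mu_a\rfloor$, summed over the distinct eigenvalues.*

Part (a) is the real counterpart of known results on secret keys from linear sources [12], [20]. Two lemmas are used. The second is a form of Lovász's theorem on generic sections of subspace arrangements [21], [22], and a short proof is included.

**Lemma 5.** *A subspace $\mathcal L$ is the silent space of a linear observer if and only if*

$$\mathcal L\cap\mathcal V_i=0\ \text{ for all }i,\qquad\bigcap_i(\mathcal V_i+\mathcal L)=\mathcal L. \tag{16}$$

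*It is the silent space of a time-invariant one if and only if it is also $A$-invariant.*

**Proof.** Let $\mathcal L$ be a silent space. If $u\in\mathcal L\cap\mathcal V_i$, apply Lemma 1 with $S=\{i\}$ to the zero run and a silent run from $u$. This gives $u=0$.

Next suppose $v-u_i\in\mathcal V_i$ with $u_i\in\mathcal L$ for all $i$. Start the system at $v$, and give agent $i$ its private data from a silent run starting at $u_i$. Then $z=0$ solves (4), so $v\in\mathcal L$. For a time-invariant observer, a time shift of a silent run is silent, so $\mathcal L$ is $A$-invariant.

Conversely, assume (16). Choose $E_i$ so that $E_iQ_i$ has kernel $\mathcal V_i+\mathcal L$, and let agent $i$ publish $E_iQ_ix(0)$. These vectors determine exactly $x(0)+\mathcal L$. Together with $Q_ix(0)$, this coset determines $x(0)$, and hence $x(t)$, linearly.

Suppose in addition that $\mathcal L$ is $A$-invariant. Let $M$ have full row rank and kernel $\mathcal L$, and write $MA=\hat AM$ and $E_iQ_i=\hat C_iM$. By (16), the system $(\hat C_i,\hat A)$ is jointly observable.

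Let agent $i$ run a local Luenberger observer whose state $\zeta_i$ tends to $Q_ix$ at a rate greater than $\lambda$. Let it also run the estimator (9) for $(\hat C_i,\hat A)$ with input $E_i\zeta_i$, and transmit only that estimator's state. By Proposition 1, this state tends to $Mx$ at rate $\lambda$. A left inverse of $\operatorname{column}\{Q_i,M\}$ then yields an estimate of $x$.

If $x(0)\in\mathcal L$, $\zeta_i(0)=Q_ix(0)$ and the transmitted states start at zero, then $z=0$. Conversely, $z=0$ forces $Mx=O(e^{-\lambda t})$, so $x(0)\in\mathcal L$ by (5). ∎

**Lemma 6.** *Over $\mathbb F=\mathbb R$ or $\mathbb C$, the largest dimension of a subspace satisfying (16) is $\lfloor\mu\rfloor$.*

**Proof.** Since $m>1$ and $\bigcap_i\mathcal V_i=0$, condition (16) is equivalent to

$$u_i\in\mathcal L\text{ and }v-u_i\in\mathcal V_i\text{ for all }i\quad\Longrightarrow\quad u_1=\dots=u_m. \tag{17}$$

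For a partition $\mathcal P$, map $\mathcal L^{|\mathcal P|}$ into the quotient of $\bigoplus_{S\in\mathcal P}\mathbb F^n/\mathcal V_S$ by the diagonal copy of $\mathbb F^n$. By (17), the kernel consists of the constant tuples. Counting dimensions gives $\dim\mathcal L\le\mu$.

For the converse, let $d=\lfloor\mu\rfloor\ge1$. Let $b\in\mathbb F^m$ act on the target space of $Q$ by scaling its $m$ blocks. For any partition, including the one-block partition, put $\mathcal Q_{\mathcal P}=\sum_{S\in\mathcal P}\mathbf 1_S\operatorname{im}Q$. Then

$$\dim\mathcal Q_{\mathcal P}=\sum_{S\in\mathcal P}\operatorname{codim}\mathcal V_S\ge n+d(|\mathcal P|-1).$$

For an $n\times d$ matrix $W$ with columns $w_l$, define a linear map on $(\mathbb F^m)^d$ by

$$F_{\mathcal P}^W(b_1,\dots,b_d)=\sum_lb_lQw_l\ \bmod\mathcal Q_{\mathcal P}.$$

Choose $W$ generically, so that each of these finitely many maps has its largest possible rank. Put $\mathcal T=\operatorname{im}Q+\sum_l\mathbb F^mQw_l$. The vectors $b$ with $b\mathcal T\subset\mathcal T$ form a subalgebra of $\mathbb F^m$ containing $\mathbf 1$. They are therefore exactly the vectors which are constant on the blocks of some partition $\mathcal P$. For this partition $\mathcal Q_{\mathcal P}\subset\mathcal T$, and $F^W_{\mathcal P}$ has image $\mathcal T/\mathcal Q_{\mathcal P}$.

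Every $F_{\mathcal P}^{\tilde W}$ maps the kernel of $F^W_{\mathcal P}$ into this image. Otherwise $F_{\mathcal P}^{W+\epsilon\tilde W}$ would have larger rank for small $\epsilon\ne0$. Taking $\tilde W$ with one nonzero column shows that each component $b_l$ of a kernel element satisfies $b_l\operatorname{im}Q\subset\mathcal T$, and hence $b_l\mathcal T\subset\mathcal T$. So the kernel has dimension at most $d|\mathcal P|$, and

$$\dim\mathcal T\ge\dim\mathcal Q_{\mathcal P}+d(m-|\mathcal P|)\ge n+d(m-1).$$

The map belonging to the one-block partition thus has rank at least $d(m-1)$. Its kernel therefore consists only of tuples of constant vectors. Equivalently, $\operatorname{column}\{Q_iW\xi_i\}\in\operatorname{im}Q$ implies $\xi_1=\dots=\xi_m$. So $W$ has rank $d$, and $\mathcal L=\operatorname{im}W$ satisfies (17). ∎

**Proof of Theorem 4.** Part (a) follows from Lemmas 5 and 6.

For (b), let $\mathcal L$ be $A$-invariant and satisfy (17). After complexification, $\mathcal L\cap\mathcal X_a$ satisfies (17) within $\mathcal X_a$, so its dimension is at most $\lfloor\mu_a\rfloor$. A nonzero invariant subspace contains an eigenvector, and it is spanned by eigenvectors if $A$ is diagonalizable. This proves necessity and the upper bound.

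Conversely, use Lemma 6 to choose $\mathcal L_a\subset\mathcal X_a$ of dimension $\lfloor\mu_a\rfloor$ satisfying (17) within $\mathcal X_a$. Take $\mathcal L_a$ real for real $a$, and take conjugate subspaces for conjugate eigenvalues. Their sum is the complexification of a real $A$-invariant subspace $\mathcal L$.

Suppose $u_i\in\mathcal L$ and $v-u_i\in\mathcal V_i$ for all $i$. Spectral projections are polynomials in $A$, so the components belonging to $a$ satisfy $v_a-u_{ia}\in\mathcal V_i$. Applying $A-aI$ gives $(A-aI)v_a\in\bigcap_i\mathcal V_i=0$. Thus $v_a\in\mathcal X_a$, and the $u_{ia}$ coincide. Hence $\mathcal L$ satisfies (17), and Lemma 5 applies. ∎

**Example 2.** Take $\ell\ge2$ identical vehicles $\dot\xi_j=A_0\xi_j$, each of order $n_0$ and each observable from its position. Agent 1 senses the position of vehicle 1. For $2\le j\le\ell$, agent $j$ senses the position of vehicle $j$ relative to vehicle $j-1$. The vectors $\xi_1,\xi_2-\xi_1,\dots,\xi_\ell-\xi_{\ell-1}$ are coordinates for the state, so every cut splits $\mathbb R^n$. Every whole-state observer satisfying (5) reveals the whole state.

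Now add one agent which senses the position of vehicle $\ell$. Every cut then has $\operatorname{codim}\mathcal V_S=n_0|S|$, so $\dim(\mathcal V_S+\mathcal V_{\bar S})=n-n_0$. No cut splits $\mathbb R^n$, and the transcript can be made almost useless by Corollary 1. On the other hand $\mu=n_0/\ell$. If $\ell>n_0$, every linear observer satisfying (5) still reveals the whole state.

## V. Conclusion

The part of the state which a sufficiently fast distributed observer without keys must reveal has been identified. It is the state modulo the largest concealable subspace of the eavesdropper's unobservable space. On strongly connected switching networks with a dwell time and a common clock, the remainder can be concealed in the sense of (6) at any convergence rate.

Some limitations remain. The eavesdropper is passive, and her sensors must belong to a known finite list. The handshake uses a number of bits exponential in $m$ and is decoded by exhaustive search, so its guaranteed noise tolerance is very small for large networks. Finding an efficient handshake with the best noise tolerance, and concealing persistent unknown inputs, are open problems.
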